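# Placement of Indivisible Storage in Power Networks With a Line Margin Independent of Network Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the budgeted placement of indivisible ideal storage devices, each with a prescribed site, capacity, and cost, in a dc power network. The known greedy guarantee for this problem requires a submodular value function. We remove this requirement on every network by allowing line limits to be exceeded by a margin that does not grow with the network. Under periodic storage operation, a margin of $O(\omega/\varepsilon)$ suffices to attain the optimal value with $1+\varepsilon$ times the budget, or a $1-\varepsilon$ fraction of it within the budget, in randomized polynomial time for fixed $\varepsilon$. Here $\omega$ is at most the largest device capacity times the ratio of the highest to the lowest cost per unit capacity. The margin is independent of the topology, the reactances, the horizon, and the number of devices. If storage must start empty, it gains a factor $\sqrt T$ for $T$ periods. The order $\omega/\varepsilon$ is optimal for the first guarantee unless NP = RP, and with no margin it is NP-hard to attain any fixed fraction of the optimal value. The analysis rests on a comparison principle: for symmetric log-concave random injections, the probability that a meshed network respects its line limits is at least a weighted harmonic mean of the same probabilities for its spanning trees.**

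***Index Terms*—Approximation algorithms, energy storage, power grids, randomized rounding, spanning trees.**

## I. Introduction

Grid-scale storage is bought in whole units. A planner chooses from a list of projects, each tied to a site, a capacity, and a price. The benefit of a project depends on the congestion that separates it from cheap generation, from load, and from the other projects. Siting is therefore combinatorial, whereas most tractable planning models treat capacity as continuous. This paper asks how much is lost to indivisibility, and whether a good discrete plan can be computed on an arbitrary meshed network.

### A. Related Work

For continuous capacities, Thrampoulidis *et al.* [2] found structural properties of optimal allocations, and Bose and Bitar [3] expressed the marginal value of small devices through nodal prices. For discrete siting, Dvijotham *et al.* [4] proposed a greedy heuristic and Pandžić *et al.* [5] a three-stage planning procedure. Sun *et al.* [6] analyzed one periodically operated battery of unlimited capacity.

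The closest work is that of Qin, Yang, and Rajagopal [1], who formulated the problem studied here. They showed that its value function can fail to be submodular on two buses. They gave a test for submodularity, exponential in the worst case, and a $(1-1/e)$ guarantee for instances that pass it. They also observed that thresholding a continuous solution carries no guarantee.

General rounding methods give guarantees if line limits may be exceeded, but the excess grows with the instance. Bounds of Shapley–Folkman type scale with the number of coupling constraints [7]. Independent rounding [8] of $k$ devices gives an excess of order $\sqrt{k\log(mT)}$ device capacities for $m$ lines and $T$ periods. Dinitz *et al.* [9] round single-source flows with an excess of one demand, but they are free to choose routes, which Kirchhoff's voltage law forbids.

Our proofs use several ideas from other areas. Reis and Rothvoss [10] sparsify zonotopes by bounding from below the probability of a random inclusion, with an exponent proportional to the dimension. We follow this strategy with a dimension-free exponent, obtained from Pajor's shattering lemma [11]. The convexity behind our comparison principle is that of shadow systems [12], [13]. Rounding one binary digit at a time is classical [14]. Our amplification of a hardness gap follows the approach of Charikar *et al.* [15] to discrepancy.

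### B. Proposed Work and Its Contributions

We round the continuous solution so that the discrete devices reproduce its generation schedule exactly. Only the line flows change, and we bound the change by a *margin* $\Delta$. The bounds are stated in terms of the effective device size $\omega$ of (5).

First, we show that any fractional fleet can be replaced by whole devices from the same list, at $1+\varepsilon$ times the cost plus that of $O(1/\varepsilon)$ devices. One such replacement reproduces every periodic operation of the fleet with margin $O(\omega/\varepsilon)$. Second, we obtain placement algorithms that need neither submodularity nor any assumption on congestion. Third, we prove that a margin is necessary and that our tradeoff between margin and budget is optimal for periodic operation. Fourth, we prove the spanning-tree comparison that removes the network size from these bounds.

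As in [1], storage is lossless and limited only by its energy capacity. Constants are not optimized. Table I lists the placement results.

**TABLE I. Summary of the Results for Fixed $\varepsilon$**

| Budget | Fraction of optimal value | Margin | Status |
|---|---|---|---|
| $(1+\varepsilon)b$ | $1$ | $O(\omega/\varepsilon)$ | Randomized polynomial time |
| $b$ | $1-\varepsilon$ | $O(\omega/\varepsilon)$ | Randomized polynomial time |
| $(1+\varepsilon)b$, small $\varepsilon$ | $1$ | Small constant times $\omega/\varepsilon$ | NP-hard |
| $b$ | Any positive constant | $0$ | NP-hard |

*The first two rows assume periodic operation. For an empty start, their margins are multiplied by $\sqrt T$.*

Section II states the model. Section III develops the properties of meshed power flows that Section IV uses for rounding. Section V gives the lower bounds. The proofs are in Appendixes A–C.

### C. Notation

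Vector inequalities, absolute values, and minima are entrywise, and $a\circ a'$ is the entrywise product. We write $\mathbf 1$ for the all-one vector, $\mathbf 1_i$ for the $i$th unit vector, and $(r)^+:=\max(r,0)$. A set is identified with its indicator vector. The constants $K,K_0,K_1,\kappa$, and those hidden in $O(\cdot)$, are absolute. In statements about running time, all data are rational.

## II. Problem Formulation

### A. Power Flow Model

Consider a connected network with $n$ buses and $m$ oriented lines. The flow on a line equals its positive susceptance times the angle difference across it. The shift-factor matrix $H\in\mathbb R^{m\times n}$ gives the flows $Hp$ when $p$ is injected and $\mathbf 1^\top p$ is withdrawn at the reference bus 1. Given line limits $\ell>0$, an injection $p$ is *feasible with margin* $\Delta\ge0$ if

$$\mathbf 1^\top p=0,\qquad |Hp|\le \ell+\Delta\mathbf 1. \tag{1}$$

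### B. Energy Storage Dynamics

Let $x\in\mathbb R^n_+$ be the storage capacities at the buses. The states of charge $s_1,\dots,s_{T+1}$ and the discharges $u_1,\dots,u_T$ satisfy

$$u_t=s_t-s_{t+1},\qquad 0\le s_t\le x. \tag{2}$$

We treat two boundary conditions:

- **(P)** Periodic operation, $s_{T+1}=s_1$, as in [6]. Here we set $\Gamma:=1$.
- **(E)** Empty start, $s_1=0$, as in [1]. Here we set $\Gamma:=\lceil\sqrt T\rceil$.

### C. Economic Dispatch With Storage Control

Let $d_t\in\mathbb R^n$ be the net demand. The cost of generating $g_t\in\mathbb R^n$ is $C_t(g_t)=\frac12g_t^\top Q_tg_t+r_t^\top g_t$, with $Q_t$ diagonal and positive definite. Define

$$J_\Delta(x):=\min_{g,s,u}\ \sum_{t=1}^T C_t(g_t), \tag{3}$$

subject to (2), the boundary condition, and (1) for each $p=g_t+u_t-d_t$. The *islanded* dispatch $g=d$, $s=0$ is always feasible. The function $J_\Delta$ is convex and nonincreasing in $x$.

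### D. Storage Placement as Combinatorial Optimization

Let $\Omega$ be a set of $N$ candidate devices. Candidate $j$ has bus $i(j)$, capacity $\bar x_j>0$, and cost $c_j>0$. This covers the formulation of [1] and its variants with excluded buses, repeated devices, and site-dependent costs. A *fractional placement* $y\in[0,1]^\Omega$ provides the capacities

$$x(y):=\sum_j y_j\bar x_j\mathbf 1_{i(j)}.$$

For $X\subseteq\Omega$, put $c(X):=\sum_{j\in X}c_j$ and $V_\Delta(X):=J_0(0)-J_\Delta(x(X))$. The placement problem with budget $b$ is

$$V^\star:=\max\{V_0(X):X\subseteq\Omega,\ c(X)\le b\}. \tag{4}$$

We write $J^\star:=J_0(0)-V^\star$. Our guarantees compare $V_\Delta(X)$, which may use the margin, with $V^\star$, which may not. The relaxation of (4) to fractional placements is a convex quadratic program.

With $c_{\max}:=\max_jc_j$, the *effective device size* is

$$\omega:=c_{\max}\max_j\frac{\bar x_j}{c_j}. \tag{5}$$

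Always $\bar x_j\le\omega$. If the most expensive device is also the cheapest per unit capacity, then $\omega=\max_j\bar x_j$. If costs per unit capacity differ by at most a factor $\Lambda$, then $\omega\le\Lambda\max_j\bar x_j$.

## III. Structures of Meshed Power Flows

### A. Comparison With Spanning Trees

Let $\Theta$ be a random spanning tree, drawn with probability proportional to the product of its susceptances. Let $H_\Theta\in\{0,\pm1\}^{m\times n}$ be its shift-factor matrix, with zero rows for the lines outside it. Kirchhoff's formula [16, Sec. II.1] states that

$$H=\mathbb E[H_\Theta]. \tag{6}$$

In particular, the seminorm $\|p\|_\star:=\max(\|Hp\|_\infty,|\mathbf 1^\top p|)$ satisfies $\|p\|_\star\le\|p\|_1$.

Averaging alone is too weak for our purposes, since an injection that is light on one tree may overload most others. We use the further fact that the average (6) can be built from rank-one steps.

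**Lemma 1:** Let $\mathcal E$ be an event that prescribes, for some lines, whether they belong to $\Theta$. Let $e$ be a line with $0<\mathbb P(e\in\Theta\mid\mathcal E)<1$. Then

$$\operatorname{rank}\big(\mathbb E[H_\Theta\mid\mathcal E,e\in\Theta]-\mathbb E[H_\Theta\mid\mathcal E,e\notin\Theta]\big)\le1.$$

**Theorem 1 (Spanning-tree comparison):** Let $p=D\xi$, where $D$ is a fixed matrix and $\xi$ has an even log-concave density. Let $\mathcal B=-\mathcal B\subset\mathbb R^m$ be compact and convex with nonempty interior. Then

$$\frac1{\mathbb P_\xi(Hp\in\mathcal B)}\le\mathbb E_\Theta\left[\frac1{\mathbb P_\xi(H_\Theta p\in\mathcal B)}\right]. \tag{7}$$

Thus a meshed network is at least as likely to respect its limits as its worst spanning tree. On a tree, the flows are increments of a single random walk, which leads to a bound that does not involve the network. For $a\in\mathbb R^\Omega_+$ and $\chi\in\mathbb R^\Omega$, write $D_a\chi:=\sum_ja_j\chi_j\mathbf 1_{i(j)}$.

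**Corollary 1:** If $\xi$ is uniform on $[-1,1]^\Omega$, then for every network and every $\eta>0$,

$$\mathbb P(\|D_a\xi\|_\star\le\eta)\ge\exp(-4\|a\|_2^2/\eta^2). \tag{8}$$

### B. Replaceable Sets of Devices

Corollary 1 concerns one injection pattern, while a storage fleet must serve many. The next notion covers all patterns at once.

**Definition 1:** A set $S\subseteq\Omega$ is *$(a,\eta)$-replaceable* if every vector in $[-1,1]^S$ extends to some $\chi\in[-1,1]^\Omega$ with $\|D_a\chi\|_\star\le\eta$.

In words, whatever the devices in $S$ do, the others can cancel it up to $\eta$ on every line. Subsets of a replaceable set are replaceable.

**Theorem 2:** For every network, $a\in\mathbb R^\Omega_+$, and $\eta>0$, at least a fraction $\exp(-16\|a\|_2^2/\eta^2)$ of all subsets of $\Omega$ are $(a,\eta)$-replaceable.

**Remark 1 (Substitutability):** Submodularity requires every pair of devices to be substitutes, which can fail [1]. Theorem 2 gives a collective form of substitutability that holds on every network.

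## IV. Rounding of Fractional Placements

### A. Emulation by Whole Devices

**Definition 2:** A vector $p'$ *$\Delta$-matches* $p$ if $\mathbf 1^\top p'=\mathbf 1^\top p$ and $\|H(p'-p)\|_\infty\le\Delta$. Capacities $x'$ *$\Delta$-emulate* $x$ if every $p$ with $|p|\le x$ is $\Delta$-matched by some $p'$ with $|p'|\le x'$.

**Theorem 3 (Emulation):** For every network, every $y\in[0,1]^\Omega$, and every $\varepsilon\in(0,1]$, there is a set $X\subseteq\{j:y_j>0\}$ with

$$c(X)\le(1+\varepsilon)c^\top y+Kc_{\max}/\varepsilon \tag{9}$$

such that $x(X)$ $\Delta$-emulates $x(y)$ for $\Delta=K\omega/\varepsilon$.

To see what emulation means in operation, fix a match $p'$ for each $p$. Map the state $s=(x+p)/2$ to $s'=(x'+p')/2$. Along any trajectory,

$$u'_t-u_t=\tfrac12(p'_t-p_t)-\tfrac12(p'_{t+1}-p_{t+1}). \tag{10}$$

The total discharge is unchanged, and each line flow moves by at most $\Delta$. Periodicity is preserved, so under (P) we have $J_\Delta(x')\le J_0(x)$ for all demands, generation costs, line limits, and horizons.

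**Remark 2 (Uncertainty):** The map $s\mapsto s'$ is memoryless. It turns a causal policy into a causal policy with the same generation on every sample path. Under (P), Theorem 3 therefore preserves expected generation cost and any risk measure of it, as well as ramping and commitment constraints on generators.

### B. Randomized Rounding With Repair

Fix a set $\mathcal P\subset\mathbb R^n$ of *targets*. Under (P) it is arbitrary, and under (E) it has at most $T$ elements. Define

$$\mathcal Q(y):=\begin{cases}\{q:-x(y)\le q\le x(y)\}&\text{under (P)},\\ \{q:0\le q\le x(y)\}&\text{under (E)}.\end{cases}$$

Let $\mathcal F_\Delta$ be the set of $y\in[0,1]^\Omega$ for which every target is $\Delta$-matched by a point of $\mathcal Q(y)$. This set is compact and convex, and membership in it is preserved when $y$ increases.

The basic step moves $y$ to $y+\sigma\circ\delta$, with $\sigma$ uniform on $\{\pm1\}^\Omega$. It then makes the cheapest repair:

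$$\begin{aligned}R(\sigma):=\min_{\hat y}\quad&c^\top(\hat y-y-\sigma\circ\delta)\\ \text{s.t.}\quad&\hat y\in\mathcal F_{\Delta+2\eta},\quad y+\sigma\circ\delta\le\hat y\le y+\delta.\end{aligned} \tag{11}$$

For finite $\mathcal P$, this is a linear program in $\hat y$ and the matches.

**Lemma 2:** Let $y\in\mathcal F_\Delta$, $0\le\delta\le\min(y,\mathbf 1-y)$, and $\eta>0$. Suppose that $\bar x_j\le c_j\le1$ whenever $\delta_j>0$, and put $v:=\sum_jc_j\delta_j^2$. Then (11) is feasible and

$$\mathbb E[R(\sigma)]\le2\sqrt v+6\Gamma v/\eta.$$

Algorithm 1 rounds the coordinates in a nonempty set $U$. Its stage 0 is independent rounding, performed one binary digit at a time with a repair after each digit. The later stages round the small fractional fleet created by the repairs. To *buy* $j$ means to set $y_j:=1$ and remove $j$ from $U$.

---

**Algorithm 1: Randomized rounding with repair.**

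*Input:* $y\in\mathcal F_0$, integral outside $U$, and $\theta\in(0,1]$. Units are chosen so that $\omega=1$ and $\max_{j\in U}c_j=1$.

1. Set $\Delta:=0$, $L:=\lceil\log_2N\rceil$, and $k^\star:=\lceil\log_2(2+\sum_{j\in U}c_jy_j)\rceil$.
2. For each stage $k=0,\dots,k^\star-1$:
   - (a) Set $\tau:=2^{-k}$. Set $\theta_k:=\theta$ if $k=0$, and $\theta_k:=1/96$ otherwise.
   - (b) Buy every $j\in U$ with $y_j\ge\tau$. For the remaining $j\in U$, let $z_j$ be $y_j$ rounded down to a multiple of $\tau2^{-L}$.
   - (c) For $h=L,\dots,1$:
     - Draw a fresh $\sigma$. Set $\delta:=0$ and $\eta:=\Gamma\tau(3/4)^h/\theta_k$.
     - For each $j\in U$ with $z_j$ an odd multiple of $\tau2^{-h}$, set $\delta_j:=\tau2^{-h}(\tau-y_j)/(\tau-z_j)$ and then $z_j:=z_j+\sigma_j\tau2^{-h}$.
     - Replace $y$ by a minimizer of (11), and $\Delta$ by $\Delta+2\eta$.
   - (d) Buy every $j\in U$ with $z_j=\tau$.
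3. Let $w:=\sum_{j\in U}\bar x_jy_j$. Buy devices of $U$ in increasing order of $c_j/\bar x_j$ until their capacity reaches $w$. Set $y_j:=0$ on the rest of $U$, and return $X:=\{j:y_j=1\}$.

---

**Proposition 1:** Let $y$ and $U$ denote the input, let $c_U:=\max_{j\in U}c_j$, and let $\varepsilon\in(0,1]$. Take $\theta$ to be a suitable constant multiple of $\varepsilon$. The output $X$ agrees with $y$ outside $U$, and with probability at least $1/2$,

$$X\in\mathcal F_{K_0\Gamma\omega/\varepsilon},\qquad c(X\cap U)\le(1+\varepsilon)\sum_{j\in U}c_jy_j+\frac{K_0c_U}{\varepsilon}. \tag{12}$$

If $\mathcal P$ is given as a finite list, the algorithm solves $O(\log^2(2N))$ linear programs and runs in polynomial time.

### C. Placement Guarantees

**Theorem 4:** Consider any instance of (4) under (P) or (E). Let $\varepsilon\in(0,1]$ and $\Delta:=K\Gamma\omega/\varepsilon$. There are randomized algorithms that, with probability at least $1/2$, return

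- (a) a placement $X$ with $c(X)\le(1+\varepsilon)b$ and $V_\Delta(X)\ge V^\star$;
- (b) a placement $X$ with $c(X)\le b$ and $V_\Delta(X)\ge(1-\varepsilon)V^\star$.

If $b\ge Kc_{\max}/\varepsilon^2$, the running time is polynomial in the input size. Otherwise it has an additional factor $N^{O(1/\varepsilon^2)}$.

When devices are small relative to line ratings, the margin can be removed at little cost. Let $J^{\rm isl}:=\sum_tC_t(d_t)$ be the islanded cost and $\ell_{\min}$ the smallest line limit.

**Corollary 2 (No constraint violation):** The placement of Theorem 4(b), operated within the original line limits, satisfies

$$J^{\rm isl}-J_0(x(X))\ge\frac{1-\varepsilon}{1+\Delta/\ell_{\min}}\,\big(J^{\rm isl}-J^\star\big).$$

This bound concerns the combined saving from transmission and storage. The next section shows that the saving from storage alone cannot be approximated without a margin.

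## V. Limits of Approximation

The instances below have devices of unit capacity and unit cost, so that $\omega=1$. They have candidates at only some of the buses, and net demands of both signs.

**Theorem 5:** There is a constant $\kappa>0$ such that the following hold under either boundary condition.

- (a) Fix $\varepsilon\in(0,\kappa]$ and let $\Delta=\kappa/\varepsilon$. It is NP-hard to distinguish instances with $J^\star=0$ from instances in which $J_\Delta(x(X))>0$ whenever $c(X)\le(1+\varepsilon)b$. The horizon depends only on $\varepsilon$.
- (b) Fix $\rho\in(0,1]$. It is NP-hard to find $X$ with $c(X)\le b$ and $V_0(X)\ge\rho V^\star$, even for $T=2$.

Hence, under (P), the margin in Theorem 4(a) is optimal up to a constant factor unless NP = RP. We do not claim a matching bound for Theorem 4(b). Two further limits need no complexity assumption.

**Proposition 2:**

- (a) For all sufficiently small $\varepsilon$, Theorem 3 fails if its margin is replaced by $\omega/(8000\varepsilon)$.
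- (b) Under (E), for every $\Delta$ there are instances and fractional placements $y$, with $c^\top y$ arbitrarily large, such that $J_0(x(y))=0$ but $J_\Delta(x(X))>0$ whenever $c(X)\le\frac32c^\top y$.

Part (b) shows that the two boundary conditions really differ. From an empty start, no margin independent of both network and horizon suffices to reproduce a fractional dispatch.

## VI. Conclusion

For ideal storage under periodic operation, a line margin of order $\omega/\varepsilon$ is both sufficient and necessary for efficiently matching the optimal placement with $1+\varepsilon$ times the budget. The upper bound holds on every dc network, and its proof replaces submodularity by a comparison with spanning trees. The correct dependence on $T$ for an empty start remains open. Devices with separate power ratings or losses are also not covered.

## Appendix A: Proofs for Section III

*Proof of Lemma 1:* Let $H'$ and $H''$ be the shift-factor matrices for two positive susceptance vectors that differ only on $e$. If $(H'p)_e=0$, the two ends of $e$ have equal angles. The same angles then solve both networks, so $H''p=H'p$. Thus $H''-H'$ vanishes on a subspace of codimension at most one and has rank at most one.

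Now multiply the susceptances of the lines required by $\mathcal E$ by $M$, and those of the lines forbidden by $\mathcal E$ by $1/M$. Multiply the susceptance of $e$ by $M$ to obtain $H'$, and by $1/M$ to obtain $H''$. As $M\to\infty$, the two tree distributions converge to the two conditional distributions in the statement. By (6), $H'$ and $H''$ converge to the two conditional expectations. The rank bound passes to the limit. ∎

*Proof of Theorem 1:* We use Busemann's theorem in the following form [13, Th. 3.3]. If $\varphi$ is an even log-concave function on a Euclidean space with finite positive integral, then $\nu\mapsto\|\nu\|_2/\int_{\nu^\perp}\varphi$, extended by zero at the origin, is a norm.

Let $\psi$ be the density of $\xi$, and put $\Phi(A):=1/\mathbb P(A\xi\in\mathcal B)$. This is finite because $\mathcal B$ contains a neighborhood of the origin. As in [13, Th. 3.5], we show that $\lambda\mapsto\Phi(A+\lambda vw^\top)$ is convex for all vectors $v\ne0$ and $w$.

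Define $\varphi(z,r):=\psi(z)$ if $Az+rv\in\mathcal B$, and $\varphi(z,r):=0$ otherwise. This function is even and log-concave, with finite positive integral. For $\nu_\lambda:=(-\lambda w,1)$, the hyperplane $\nu_\lambda^\perp$ is the graph $r=\lambda w^\top z$, with area element $\|\nu_\lambda\|_2\,dz$. Therefore

$$\frac{\|\nu_\lambda\|_2}{\int_{\nu_\lambda^\perp}\varphi}=\Phi(A+\lambda vw^\top).$$

The left side is a norm of an affine function of $\lambda$, so it is convex.

Reveal one line at a time whether it belongs to $\Theta$. Let $A_k$ be the conditional expectation of $H_\Theta D$ after $k$ lines. Given the past, $A_{k+1}$ has mean $A_k$ and takes at most two values. By Lemma 1, these differ by a matrix of rank at most one. Hence $\mathbb E\Phi(A_k)\le\mathbb E\Phi(A_{k+1})$. Since $A_0=HD$ and $A_m=H_\Theta D$, inequality (7) follows. ∎

*Proof of Corollary 1:* Attach a new reference bus to bus 1 by a single line. The largest absolute line flow in the enlarged network is $\|p\|_\star$. By Theorem 1, it suffices to prove the bound for each spanning tree of this network.

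In a tree, each flow is, up to sign, the total injection in a subtree. Number the candidates in a depth-first order of their buses, and let $S_k:=\sum_{j\le k}a_j\xi_j$, with $S_0=0$. Each subtree total is a difference of two partial sums. With $\lambda:=\eta/2$, it is therefore enough to show that

$$\mathbb P\big(\max_k|S_k|\le\lambda\big)\ge\exp(-\|a\|_2^2/\lambda^2).$$

Let $f(r):=\cos(\pi r/(2\lambda))$ for $|r|\le\lambda$, and $f(r):=0$ otherwise. We claim that

$$\mathbb E f(r+a_j\xi_j)\ge e^{-a_j^2/\lambda^2}f(r)\qquad\text{for }|r|\le\lambda. \tag{13}$$

Suppose first that $a_j\le\lambda$, and put $\vartheta:=\pi a_j/(2\lambda)$. On $[-2\lambda,2\lambda]$, the function $f$ dominates the untruncated cosine. By the symmetry of $\xi_j$, the left side of (13) is then at least $f(r)\,\mathbb E\cos(\vartheta\xi_j)$. Since $\vartheta^2/6\le1/2$,

$$\mathbb E\cos(\vartheta\xi_j)\ge1-\vartheta^2/6\ge e^{-\vartheta^2/3}\ge e^{-a_j^2/\lambda^2}.$$

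If $a_j>\lambda$, then $|a_j\xi_j|\le\lambda$ with probability $\lambda/a_j$. Given this event, $a_j\xi_j$ is uniform on $[-\lambda,\lambda]$. The first case gives the factor $(\lambda/a_j)e^{-1}\ge e^{-a_j^2/\lambda^2}$, which proves (13).

Because $f$ vanishes outside $[-\lambda,\lambda]$, induction with (13) gives

$$\mathbb E\big[f(S_N);\ \max_k|S_k|\le\lambda\big]\ge\exp(-\|a\|_2^2/\lambda^2).$$

The result follows from $f\le1$. ∎

*Proof of Theorem 2:* A family $\mathcal A\subseteq\{\pm1\}^\Omega$ *shatters* $S$ if every sign vector on $S$ is the restriction of a member of $\mathcal A$. Pajor's lemma [11] states that $\mathcal A$ shatters at least $|\mathcal A|$ sets.

Let $\sigma$ and $\xi'$ be independent and uniform on $\{\pm1\}^\Omega$ and $[-1,1]^\Omega$. Then $(\sigma+\xi')/2$ is uniform on $[-1,1]^\Omega$. Apply (8) with $\eta/2$ and average over $\xi'$. For some fixed $\xi'$, the family

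$$\mathcal A:=\{\sigma:\|D_a(\sigma+\xi')\|_\star\le\eta\}$$

has at least $2^N\exp(-16\|a\|_2^2/\eta^2)$ members.

Let $S$ be shattered by $\mathcal A$, and let $\zeta\in\{\pm1\}^S$. Choose $\sigma,\sigma'\in\mathcal A$ that restrict to $\zeta$ and $-\zeta$. Then $\chi:=(\sigma-\sigma')/2$ lies in $[-1,1]^\Omega$, extends $\zeta$, and satisfies $\|D_a\chi\|_\star\le\eta$. Convex combinations give such an extension for every point of $[-1,1]^S$. Thus every shattered set is replaceable. ∎

## Appendix B: Proofs for Section IV

*Proof of Lemma 2:* The point $y+\delta$ is feasible for (11). Put $y':=y+\sigma\circ\delta$ and $S:=\{j:\sigma_j=-1\}$. We first show that

$$\mathbb P(y'\in\mathcal F_{\Delta+2\eta})\ge\tfrac12\exp(-16\Gamma^2v/\eta^2). \tag{14}$$

For each target, fix a $\Delta$-match $q\in\mathcal Q(y)$. Write $q=\sum_j\phi_j\bar x_jy_j\mathbf 1_{i(j)}$, with $\phi_j\in[-1,1]$ under (P) and $\phi_j\in[0,1]$ under (E).

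Under (P), take $a:=\bar x\circ\delta$, which is the same for all targets. Suppose $S$ is $(a,\eta)$-replaceable, and choose $\chi$ as in Definition 1 with $\chi_j=-\phi_j$ on $S$. Device $j$ contributes $\bar x_j(\phi_jy_j+\chi_j\delta_j)$ to $q':=q+D_a\chi$. This is at most $\bar x_jy'_j$ in absolute value, whether or not $j\in S$.

Under (E), take $a:=\phi\circ\bar x\circ\delta$, which depends on the target. Suppose $S$ is $(a,\eta)$-replaceable, and choose $\chi$ with $\chi_j=-1$ on $S$. Device $j$ contributes $\phi_j\bar x_j(y_j+\chi_j\delta_j)\in[0,\bar x_jy'_j]$ to $q':=q+D_a\chi$.

In both cases $q'\in\mathcal Q(y')$, $\|q'-q\|_\star\le\eta$, and $\|a\|_2^2\le v$.

Suppose also that $\sum_j\sigma_j\bar x_j\delta_j\ge0$, which has probability at least $1/2$. Then $\mathbf 1^\top x(y')\ge\mathbf 1^\top x(y)$. So $\mathbf 1^\top q$ lies between the coordinate sums of the lowest and highest corners of $\mathcal Q(y')$. Move $q'$ toward the appropriate corner until its sum is $\mathbf 1^\top q$. All coordinates move in the same direction, so the $\ell_1$ distance traveled is at most $\eta$. The resulting point $(\Delta+2\eta)$-matches the target.

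We have imposed at most $\Gamma^2$ replaceability events and one event of probability at least $1/2$. Each is preserved when $S$ shrinks. By the Harris–Kleitman inequality [17], the intersection of such events has probability at least the product of their probabilities. Theorem 2 now gives (14).

Since $\mathcal F_{\Delta+2\eta}$ is closed under increases,

$$R(\sigma)=\min\Big\{\sum_jc_j(\hat y_j-y'_j)^+:\ \hat y\in\mathcal F_{\Delta+2\eta},\ \hat y\le y+\delta\Big\}.$$

Changing $\sigma_j$ therefore changes $R$ by at most $2c_j\delta_j$. Also $\sum_jc_j^2\delta_j^2\le v$, and we may assume $v>0$. The bounded differences inequality [18] gives $\mathbb P(R\le\mathbb ER-r)\le e^{-r^2/(2v)}$ for $r\ge0$. Take $r=\mathbb ER$, and note that $R=0$ on the event in (14). This yields

$$(\mathbb ER)^2\le2v\,(\ln2+16\Gamma^2v/\eta^2),$$

which implies the claim. ∎

*Proof of Proposition 1:* In the units of the algorithm, $\bar x_j\le c_j\le1$ on $U$. Let $\beta_k$ be the value of $\sum_{j\in U}c_jy_j$ after $k$ stages, and put $\beta:=\beta_0$.

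*1) One stage.* Condition on everything before stage $k$. Throughout step 2(c), we have $0\le z_j\le y_j\le\tau$ on $U$. Indeed, if $z_j$ is an odd multiple of $\tau2^{-h}$, both $z_j$ and $\tau-z_j$ are at least $\tau2^{-h}$. Hence

$$\delta_j\le\tau2^{-h}\le z_j\le y_j,\qquad\delta_j\le\tau-y_j,$$

and Lemma 2 applies. The random move multiplies $\tau-y_j$ and $\tau-z_j$ by the same nonnegative factor. The repair then raises $y_j$ to at most $\tau$.

After iteration $h$, each $z_j$ is a multiple of $\tau2^{1-h}$, so finally $z_j\in\{0,\tau\}$. Each $z_j$ is a martingale. Consequently, the purchases in steps 2(b) and 2(d) have total expected cost at most $\beta_k/\tau$. In iteration $h$, the quantity $v$ is at most $\tau2^{-h}\sum_{j\in U}c_jz_j$, whose mean is at most $\tau2^{-h}\beta_k$.

Consider the gap $\sum_{j\in U}c_j(y_j-z_j)$. It starts at no more than $\min(\beta_k,\tau)\le\sqrt{\tau\beta_k}$ and ends at $\beta_{k+1}$. The random moves preserve its mean, and each repair adds $R(\sigma)$. Lemma 2 and Jensen's inequality give

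$$\begin{aligned}\mathbb E\beta_{k+1}&\le\sqrt{\tau\beta_k}+\sum_{h\ge1}\Big(2\sqrt{\tau2^{-h}\beta_k}+6\theta_k(2/3)^h\beta_k\Big)\\&\le6\sqrt{\tau\beta_k}+12\theta_k\beta_k.\end{aligned} \tag{15}$$

Buying a device preserves $y\in\mathcal F_\Delta$. The stage increases $\Delta$ by at most $6\Gamma\tau/\theta_k$.

*2) All stages.* The margin accumulated in step 2 is at most $6\Gamma/\theta+576\Gamma$. Put $B_k:=2^k\,\mathbb E\beta_k$, now without conditioning. By (15) and Jensen's inequality,

$$B_{k+1}\le24\theta_kB_k+12\sqrt{B_k}.$$

Thus $B_1\le24\theta\beta+12\sqrt\beta$, and $B_{k+1}\le B_k/2+144$ for $k\ge1$. It follows that $B_k\le2^{1-k}B_1+288$ for $k\ge1$. By the choice of $k^\star$,

$$\sum_{k=1}^{k^\star}B_k=O(\theta\beta+\sqrt\beta+1),\qquad\mathbb E\beta_{k^\star}=O(1). \tag{16}$$

The sum bounds the expected cost of all stages after stage 0. In stage 0, devices are bought independently, each with probability at most its initial value $y_j$. Their cost has mean and variance at most $\beta$. The positive part of its excess over $\beta$ therefore has mean at most $\sqrt\beta$.

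*3) The last step.* Buying in increasing order of $c_j/\bar x_j$ is the cheapest fractional way to obtain capacity $w$. So step 3 costs at most $\beta_{k^\star}+1$.

In each match, the devices left in $U$ before step 3 contribute a vector of $\ell_1$ norm at most $w$. Replace it by a vector with the same sum, spread over the newly bought devices in proportion to capacity. The new match lies in $\mathcal Q(X)$, and the margin grows by at most $2w\le2\beta_{k^\star}$.

Apply Markov's inequality, with factor 4, to $\beta_{k^\star}$ and to the positive part of the total purchase cost minus $\beta$. With probability at least $1/2$, the margin is $O(\Gamma/\theta)$ and the cost is at most $\beta+K_1(\theta\beta+\sqrt\beta+1)$, where $K_1\ge1$. Take $\theta:=\varepsilon/(2K_1)$ and use $K_1\sqrt\beta\le\varepsilon\beta/2+K_1^2/(2\varepsilon)$. This proves (12).

*4) Running time.* Since $\beta\le N$, there are $k^\star L=O(\log^2(2N))$ repairs. Their linear programs share one constraint matrix, and we take vertex solutions. Each iteration multiplies a common denominator of the data by an integer of polynomial length. This integer accounts for a subdeterminant of that matrix, the denominator of $\eta$, and the divisors in $\delta$, which are powers of two and integers at most $2^L\le2N$. All numbers therefore have polynomial length. ∎

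*Proof of Theorem 3:* We may assume $y\ne0$. Apply Proposition 1 under (P), with $\mathcal P:=\{p:|p|\le x(y)\}$ and $U:=\{j:y_j>0\}$. ∎

*Proof of Theorem 4:* We prove the bounds with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/2$.

Given a fractional placement $y$, compute a trajectory $s$ that attains $J_0(x(y))$. Under (P), use the targets $2s_t-x(y)$ for $t=1,\dots,T$, and convert their matches to states as in (10). Under (E), use the targets $s_2,\dots,s_{T+1}$ and take their matches as the new states. In both cases $y\in\mathcal F_0$, and the generation schedule is unchanged. So (12) implies

$$J_{2K_0\Gamma\omega/\varepsilon}(x(X))\le J_0(x(y)). \tag{17}$$

*1) Large budgets.* Suppose $b\ge K_0c_{\max}/\varepsilon^2$, and let $y$ solve the relaxation of (4). Rounding $y$ with $U=\Omega$ gives (a). Rounding $(1-2\varepsilon)y$ costs at most $(1+\varepsilon)(1-2\varepsilon)b+\varepsilon b\le b$. By (17) and the convexity of $J_0$, the value is at least $(1-2\varepsilon)V^\star$, which gives (b).

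*2) General budgets.* Put $q:=\lceil K_0/\varepsilon\rceil$ and $k:=\lceil q/\varepsilon\rceil$. Enumerate all affordable sets of at most $k$ devices. This finds an optimal placement $X^\star$ unless $|X^\star|>k$.

For each affordable $S$ of size $k$, let $U:=\{j\notin S:c_j\le\min_{j'\in S}c_{j'}\}$, and skip $S$ if $U$ is empty. Then $c_U\le b/k$. Solve the relaxation with $y=1$ on $S$ and $y=0$ outside $S\cup U$. When $S$ consists of the $k$ most expensive devices of $X^\star$, we have $J_0(x(y))\le J^\star$. Rounding $y$ costs at most $(1+\varepsilon)b+qb/k\le(1+2\varepsilon)b$, which gives (a).

For (b), multiply $y$ by $1-\varepsilon$ on $U$ before rounding. The resulting $X\supseteq S$ costs at most $b+qc_U$. By (17), monotonicity, and convexity, its value is at least $(1-\varepsilon)V^\star$. Delete the $q$ devices of $S$ with the smallest capacities to obtain $X'$. Then $c(X')\le b$, and the deleted capacity $w$ satisfies

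$$w\le q\omega,\qquad w\le\varepsilon\,\mathbf 1^\top x(X).$$

Mix the dispatch for $X$ with the optimal storage-free dispatch, using weights $1-\varepsilon$ and $\varepsilon$. The value is at least $(1-\varepsilon)^2V^\star$, and the total stored energy never exceeds $\mathbf 1^\top x(X')$. In each state, move the energy in excess of $x(X')$ into spare capacity of $X'$ by a fixed rule. This preserves the total and the boundary condition. It changes each state by at most $2w$ in $\ell_1$ norm, so each line flow changes by at most $4q\omega=O(\omega/\varepsilon)$.

Each algorithm returns, among the sets it has generated within its budget, one that maximizes $V_\Delta$. ∎

*Proof of Corollary 2:* Since $J_0(0)\le J^{\rm isl}$, Theorem 4(b) gives

$$J^{\rm isl}-J_\Delta(x(X))\ge(1-\varepsilon)(J^{\rm isl}-J^\star).$$

Mix the dispatch that attains $J_\Delta(x(X))$, with weight $\ell_{\min}/(\ell_{\min}+\Delta)$, with the islanded dispatch. The latter has zero flows, so the mixture respects the original limits. Convexity of the cost completes the proof. ∎

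## Appendix C: Proofs for Section V

All constructions use a *hub network*. Take a bipartite graph between *sites* and *hubs*, with unit susceptances and no isolated site. Join each hub to a root bus by a line of susceptance $2M$, where $M$ is the number of sites. For an injection $p$ and a hub $h$, define

$$\pi_h(p):=p_h+\sum_{j\sim h}\frac{p_j}{\deg j},$$

where the sum is over the sites adjacent to $h$.

**Lemma 3:** If all $\pi_h(p)$ and the root injection vanish, then $p$ is balanced, the root lines carry no flow, and the line from $j$ to $h$ carries $p_j/\deg j$. Conversely, if $p$ is balanced and every root line carries at most $f$ in absolute value, then $|\pi_h(p)|\le2f$ for all $h$.

*Proof:* For the first claim, give the root and the hubs angle zero, and site $j$ the angle $p_j/\deg j$. For the second, give the root angle zero. Each hub angle then satisfies $|\vartheta_h|\le f/(2M)$. Site $j$ has angle $\bar\vartheta_j+p_j/\deg j$, where $\bar\vartheta_j$ is the mean angle of its hubs. So the flow from $h$ to the root is $\pi_h(p)+\sum_{j\sim h}(\bar\vartheta_j-\vartheta_h)$. The last sum is at most $f$ in absolute value. ∎

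*Proof of Theorem 5:* We use Petrank's theorem on three-dimensional matching [19]. There are constants $B$ and $\alpha_0\in(0,1)$ for which the following problem is NP-hard. The input is a family $\mathcal V$ of triples from a set $\mathcal W$, with each element in at most $B$ triples. One must distinguish the case where some subfamily partitions $\mathcal W$ from the case where every disjoint subfamily misses at least $\alpha_0|\mathcal W|$ elements.

Put $\alpha:=\alpha_0/(3B+1)$. In the second case, every subfamily leaves at least $\alpha|\mathcal W|$ elements not covered exactly once. Indeed, if there are $k$ such elements, deleting the triples that meet them leaves a disjoint family missing at most $(3B+1)k$ elements.

*Part (a).* Let $\kappa:=\alpha^2/2000$ and $r:=\lfloor\alpha/(4\varepsilon)\rfloor^2$. Below, $k$ ranges over $\{1,\dots,r\}$ and $l$ over $\{r+1,\dots,2r\}$. The hubs are $(w,k)$ and $(w,l)$ for $w\in\mathcal W$. The sites are $(v,k,l)$ for $v\in\mathcal V$. Site $(v,k,l)$ holds one candidate and is adjacent to the six hubs $(w,k),(w,l)$ with $w\in v$. All line limits equal 1, the cost is $C_t(g)=\frac12\|g\|_2^2$, and $b:=r^2|\mathcal W|/3$.

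Choose $\phi^1,\dots,\phi^{T+1}\in\{0,1\}^{2r}$ with $\phi^1=\phi^{T+1}=0$, such that every vector in $\{\pm1\}^{2r}$ occurs among the differences $\zeta^t:=\phi^t-\phi^{t+1}$. The horizon $T=2\cdot4^r+1$ suffices. The demands vanish except at the hubs, where

$$d_{(w,k),t}:=\frac1{12}\sum_l(\zeta^t_k+\zeta^t_l),\qquad d_{(w,l),t}:=\frac1{12}\sum_k(\zeta^t_k+\zeta^t_l).$$

Suppose a partition exists. Install $(v,k,l)$ for every $v$ in it and all $k,l$, with states $(\phi^t_k+\phi^t_l)/2$. With $g=0$, every $\pi_h$ vanishes. By Lemma 3, $J^\star=0$ under both boundary conditions.

In the second case, suppose that $|X|\le(1+\varepsilon)b$ and $J_\Delta(x(X))=0$. Then $g=0$ is feasible. Define

$$E^w_{kl}:=|\{v\ni w:(v,k,l)\in X\}|-1.$$

Fix $w$ and $\zeta\in\{\pm1\}^{2r}$, and consider a period with $\zeta^t=\zeta$. Each installed device injects at most 1 in absolute value. Also $\frac12(\zeta_k+\zeta_l)^2=|\zeta_k+\zeta_l|=1+\zeta_k\zeta_l$. Together with Lemma 3, these facts give

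$$-4r(1+\Delta)\le\sum_{i=1}^{2r}\zeta_i\pi_{(w,i)}\le\frac16\sum_{k,l}E^w_{kl}(1+\zeta_k\zeta_l). \tag{18}$$

Draw the $\zeta_l$ uniformly, and give each $\zeta_k$ the sign opposite to $\sum_lE^w_{kl}\zeta_l$. By the Khintchine and Cauchy–Schwarz inequalities,

$$\mathbb E\Big|\sum_lE^w_{kl}\zeta_l\Big|\ge\frac12\Big(\sum_l(E^w_{kl})^2\Big)^{1/2}\ge\frac1{2\sqrt r}\sum_l|E^w_{kl}|.$$

Taking expectations in (18) yields

$$\frac1{2\sqrt r}\sum_{k,l}|E^w_{kl}|\le\sum_{k,l}E^w_{kl}+24r(1+\Delta). \tag{19}$$

Average over $w$. The sum on the left averages to at least $\alpha r^2$. The sum on the right averages to $3|X|/|\mathcal W|-r^2\le\varepsilon r^2$. Hence

$$24(1+\Delta)\ge\frac{\alpha\sqrt r}2-\varepsilon r\ge\frac{\alpha\sqrt r}4\ge\frac{\alpha^2}{32\varepsilon}.$$

This contradicts $1+\Delta\le2\kappa/\varepsilon=\alpha^2/(1000\varepsilon)$.

*Part (b).* The hubs are the elements of $\mathcal W$. Each triple is a site that is adjacent to its three elements and holds one candidate. One more site $o$, with no candidate, is adjacent to all hubs. Let $b:=|\mathcal W|/3$. The only nonzero demands are $d_{o,1}=-b$ and $d_{o,2}=b$. Put

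$$\mu:=\frac{\rho}{48(1+b+b|\mathcal V|)},\qquad C_t(g):=\frac12g_o^2+\frac1{2\mu^2}\sum_{i\ne o}g_i^2.$$

The root lines have limit $\mu$, and the other lines have limit 1.

Suppose a partition exists. Its devices can charge fully and then discharge with $g=0$, so $V^\star=J_0(0)$.

Let $X$ be any placement that leaves some element $w$ uncovered. The islanded cost is $b^2$, so an optimal dispatch has $|g_{i,t}|\le2\mu b$ for $i\ne o$. Lemma 3 at hub $w$ gives

$$|g_{o,t}-d_{o,t}|\le3b\big(2\mu+2\mu b(1+|\mathcal V|)\big)=\rho b/8.$$

Therefore $(1-\rho/4)b^2\le J_0(x(X))\le b^2$. This applies to $X=\emptyset$ as well, so $V_0(X)\le\rho b^2/4<\rho V^\star$. Any affordable placement of value at least $\rho V^\star$ must then cover $\mathcal W$ with at most $|\mathcal W|/3$ triples, and so reveals a partition. ∎

*Proof of Proposition 2:* Use the network, limits, and costs of Theorem 5(a), with $\mathcal W$ consisting of a single triple. Let $y\equiv\frac12$, so that $c^\top y=r^2/2$.

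*Part (a).* Halve the demands, so that $J_0(x(y))=0$, and define $r$ with $\alpha=1/2$. If $x(X)$ $\Delta$-emulates $x(y)$, then $J_\Delta(x(X))=0$ under (P). Inequality (19) now holds with $E^w_{kl}=\frac12$ at installed sites and $E^w_{kl}=-\frac12$ elsewhere. Since $r^2$ has order $\varepsilon^{-4}$, bound (9) gives $\sum_{k,l}E^w_{kl}\le\varepsilon r^2$ for small $\varepsilon$. The computation after (19) then excludes $\Delta=1/(8000\varepsilon)$.

*Part (b).* Fix an integer $\nu>48(1+\Delta)$. For each pair of $\nu$-element sets $A\subseteq\{1,\dots,r\}$ and $A'\subseteq\{r+1,\dots,2r\}$, let the fractional fleet charge the sites of $A\times A'$ from empty to $\frac12$ and then discharge them. Choose the hub demands so that all $\pi_h$ vanish with $g=0$. Then $J_0(x(y))=0$.

For large $r$, any set of at least $r^2/4$ pairs $(k,l)$ contains such a product $A\times A'$, by the Kővári–Sós–Turán theorem [20]. So any $X$ with $|X|\le\frac34r^2$ avoids one. Suppose $J_\Delta(x(X))=0$. By (E) and power balance, all devices are empty before the charging period of $A\times A'$, and they absorb $\nu^2/2$ in total during it.

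Fix $w$. The hubs $(w,i)$ with $i\in A\cup A'$ inject $\nu^2/6$ in total in that period. Each installed device is adjacent to at most one of them. Their values $\pi_h$ therefore sum to at least $\nu^2/6-\nu^2/12=\nu^2/12$. Lemma 3 bounds this sum by $4\nu(1+\Delta)$, contradicting the choice of $\nu$. ∎
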